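# A Critical Angle in the Obstacle Problem for von Kármán Equations

Claude

*Autonomous unpublished manuscript*

The extremum principles of Yau and Gao for a von Kármán plate above an obstacle require a complementary gap function to be nonnegative. We ask on which plates this can happen. The plate is isotropic with Poisson ratio $0<\nu<\frac12$, fully clamped, simply connected, and smooth except for finitely many straight-sided convex corners. The load and the obstacle act away from the edge. We find an explicit critical angle $\omega_*(\nu)$. If one corner is sharper than $\omega_*$, the gap function takes negative values at every nontrivial equilibrium, whatever the size of the data. If all corners are blunter, then, as the load varies, equilibria with positive gap function are uniformly dense among the admissible deflections. In particular, a triangular plate deflected in this way is never in pure tension when $\nu<\frac13$, and this bound is sharp.

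## 1. Introduction

The energy of a von Kármán plate is not convex, so an equilibrium need not be a minimizer, and convex duality does not apply directly. Duality for the obstacle problem was considered by Bielski and Telega [4]. Yau and Gao [18] developed it with the complementary gap function of Gao and Strang [8], and obtained primal and dual extremum principles whenever this function is nonnegative. Their condition involves no smallness of the data, unlike the uniqueness theorem of Carstensen et al. [6] for edges free of in-plane traction. It is, however, a condition on the unknown solution: the membrane stress must be nowhere compressive. The sign of this stress has been studied for circular membranes and plates [3, 7] and for prestressed plates [13]. We know of no result deciding which shapes allow the condition to hold.

In the present paper we show that the corners decide. For the plates described in the abstract, with the load vanishing near the edge, the threshold is the root $\omega_*\in(0,\pi-2\gamma)$ of

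$$\frac{3-\nu}{1+\nu}\,\frac{\sin(\omega_*+2\gamma)}{\omega_*+2\gamma}=\frac{\sin\omega_*}{\omega_*},\qquad \gamma=\arctan\sqrt\nu .$$

One angle below $\omega_*$ excludes every nontrivial state of pure tension (Theorem 2). If all angles exceed $\omega_*$, such states are dense (Theorem 4). The first alternative forces a duality gap for every obstacle that rises above the plate (Theorem 5). We also treat a right angle under uniform pressure (Theorem 3). We do not treat reentrant corners, or plates whose smallest angle equals $\omega_*$.

The value of $\omega_*$ comes from the first of Williams' corner solutions in linear elasticity [17]. Linear analysis does not suffice, because that solution may be absent and the corner stress may be generated entirely by the deflection. We handle this case by a conservation law that couples the edge traction to the edge bending moment, and by unique continuation from the vertex. The converse uses a slowly varying family of corner solutions and the Nash–Kuiper corrugations, in the form given by Lewicka and Pakzad [12].

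## 2. Obstacle Problem and Gap Function

Let $\Omega\subset\mathbb R^2$ be bounded and simply connected. Its boundary is $C^\infty$ outside a finite, possibly empty, set $V$ of vertices. Near each vertex, $\Omega$ coincides with a sector of opening $\omega\in(0,\pi)$. Convex polygons are included. The plate has thickness $h$, Young modulus $E$, Poisson ratio $\nu\in(0,\frac12)$, and

$$K=\frac{Eh^3}{12(1-\nu^2)},\qquad C\varepsilon=\frac{E}{1-\nu^2}\big((1-\nu)\varepsilon+\nu(\operatorname{tr}\varepsilon)I\big).$$

We write $e(u)$ for the symmetric gradient and $a\odot b=\frac12(a\otimes b+b\otimes a)$. The outward normal is $n$, and $\tau$ is $n$ rotated by $+\pi/2$.

The load is $f\in L^2(\Omega)$. The obstacle $\psi$ is continuous on $\bar\Omega$ and negative on $\partial\Omega$. It may be strictly concave, as in [18], but need not be. Put $\mathscr K=\{\zeta\in H_0^2(\Omega):\zeta\ge\psi\}$.

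**Problem 1.** Find $u\in[H_0^1(\Omega)]^2$ and $\xi\in\mathscr K$ such that

$$\sigma=C\big(e(u)+\tfrac12\nabla\xi\otimes\nabla\xi\big),\qquad \operatorname{div}\sigma=0,\tag{1}$$

$$\int_\Omega K\Delta\xi\,\Delta(\zeta-\xi)+h\,\sigma\nabla\xi\cdot\nabla(\zeta-\xi)-f(\zeta-\xi)\ \ge0\qquad\forall\zeta\in\mathscr K.\tag{2}$$

The total potential

$$\Pi(u,\xi)=\int_\Omega\frac K2(\Delta\xi)^2+\frac h2\,C^{-1}\sigma:\sigma-f\xi$$

has a minimizer by the direct method, and every minimizer solves Problem 1. There is no contact near $\partial\Omega$, so there

$$K\Delta^2\xi=h\,\sigma:D^2\xi+f.\tag{3}$$

Where also $f=0$, write locally $\sigma=\operatorname{cof}D^2\Phi$. Then (3) and $\Delta^2\Phi=-E\det D^2\xi$ form an analytic elliptic system. Hence $\xi$ and $\sigma$ are real analytic at such interior points [15].

The gap function of a solution is

$$G(\zeta)=\frac h2\int_\Omega\sigma\nabla\zeta\cdot\nabla\zeta,\qquad \zeta\in H_0^2(\Omega).$$

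We call the solution *taut* if $G\ge0$. This is hypothesis (27) of [18].

**Lemma 1.** *A solution is taut if and only if $\sigma$ is positive semidefinite almost everywhere. At a point of $\partial\Omega\setminus V$ where the solution is smooth,*

$$\sigma_{nn}=\frac{E\operatorname{div}u}{1-\nu^2},\qquad \sigma_{\tau\tau}=\nu\sigma_{nn},\qquad \sigma_{n\tau}=\frac{E\operatorname{curl}u}{2(1+\nu)},\tag{4}$$

*and $\sigma\ge0$ at that point if and only if $|\sigma_{n\tau}|\le\sqrt\nu\,\sigma_{nn}$.*

*Proof.* Let $\varphi\in C_c^\infty(\Omega)$ and $a\in\mathbb R^2$. As $N\to\infty$,

$$G\big(N^{-1}\varphi\cos(Na\cdot x)\big)+G\big(N^{-1}\varphi\sin(Na\cdot x)\big)\to\frac h2\int\varphi^2\,\sigma a\cdot a .$$

So $G\ge0$ implies $\sigma\ge0$, and the converse is clear. On the boundary $\nabla\xi=0$ and $\nabla u=\partial_nu\otimes n$. This gives (4) and the last assertion. Q.E.D.

Our question can now be stated.

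**Problem 2.** For which $\Omega$ does Problem 1 have a nontrivial taut solution, for some obstacle and some load vanishing near $\partial\Omega$?

## 3. Corner Exponents and the Critical Angle

Put

$$\kappa=\frac{3-\nu}{1+\nu},\qquad \gamma=\arctan\sqrt\nu<\frac\pi4,\qquad \operatorname{sinc}x=\frac{\sin x}x .$$

For $\omega\in(0,\pi)$, define $\delta=\delta(\omega)>0$ by

$$\kappa\operatorname{sinc}\big((1+\delta)\omega\big)=\operatorname{sinc}\omega,\qquad(1+\delta)\omega<\pi.\tag{5}$$

**Lemma 2.** *The equation $\kappa\operatorname{sinc}(\omega+2\gamma)=\operatorname{sinc}\omega$ has exactly one root $\omega_*(\nu)$ in $(0,\pi-2\gamma)$, and this root decreases strictly with $\nu$. Moreover,*

$$\delta\omega>2\gamma\ \text{ if }\omega<\omega_*,\qquad \delta\omega<2\gamma\ \text{ if }\omega>\omega_*.\tag{6}$$

*Proof.* The function $\log\operatorname{sinc}$ is decreasing and strictly concave on $(0,\pi)$. So $\operatorname{sinc}\omega/\operatorname{sinc}(\omega+2\gamma)$ increases strictly on $(0,\pi-2\gamma)$, from $1/\operatorname{sinc}2\gamma<\pi/2<\kappa$ to $+\infty$. It also increases with $\gamma$, while $\kappa$ decreases with $\nu$. Comparison with (5) gives (6); for $\omega\ge\pi-2\gamma$ use $(1+\delta)\omega<\pi$. Q.E.D.

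For $\nu=\frac13$ we have $\kappa=2$ and $\gamma=\pi/6$, so $\omega_*(\frac13)=\pi/3$. The value $\omega_*=\pi/2$ is taken at the root $\nu_4\approx0.203$ of

$$\frac{(3-\nu)(1-\nu)}{(1+\nu)^2}=1+\frac4\pi\arctan\sqrt\nu .$$

Place a vertex at the origin and write $z=x_1+ix_2=re^{i\theta}$. Let $\alpha=\omega/2$ and $W_R=\{0<r<R,\ |\theta|<\alpha\}$. The notation $v=O_*(r^a)$ means that $v$ is smooth on $\bar W_R\setminus\{0\}$ and $|D^jv|\le c_jr^{a-j}$ for all $j$. If this holds for every $a$, we write $v=O_*(r^\infty)$.

Let $L$ be the Lamé operator $\operatorname{div}Ce(\cdot)$, of order $k=2$, or the plate operator $\Delta^2$, of order $k=4$. We impose zero Dirichlet data on the sides $\theta=\pm\alpha$. A *mode with exponent $\Lambda$* is a nonzero solution $r^\Lambda\sum_{j=0}^J(\log r)^jF_j(\theta)$ of the homogeneous problem in the infinite sector. We use two classical facts.

**(A)** (See [5, 11, 17].) The Lamé exponents are the nonzero roots of $\kappa\sin\Lambda\omega=\pm\Lambda\sin\omega$. The plate exponents are the numbers $1+\lambda$ with $\sin\lambda\omega=\pm\lambda\sin\omega$ and $\lambda\ne0,\pm1$. A vertical strip contains finitely many exponents. The modes of a simple root contain no logarithm.

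**(B)** (Kondrat'ev's theorem [10, 11], with Sobolev embedding.) Suppose $v=O_*(r^a)$ has zero Dirichlet data on the sides and $Lv=O_*(r^{b-k})$, where $b>a$. Then $v$ is a finite sum of modes with $a\le\operatorname{Re}\Lambda<b$, plus a remainder which is $O_*(r^{b-\epsilon})$ for every $\epsilon>0$. Each coefficient of the sum, and each constant in the remainder estimate, is bounded linearly by finitely many of the constants in the hypotheses.

**Lemma 3.**

(a) *The Lamé exponent $1+\delta$ is a simple root. Every other Lamé exponent with nonnegative real part has real part greater than $1+\delta$.*

(b) *Let $1+\lambda$ be a plate exponent with $p=\operatorname{Re}\lambda\ge0$. Then $p\omega>\pi$. If $\omega<\omega_*$, then also $|\sin p\omega|>\sin\gamma$.*

(c) *The Laplacian of a plate mode does not vanish identically on the side $\theta=-\alpha$.*

*Proof.* For $0<c<1$ and $x=a+ib$, the equation $\sin x=\pm cx$ reads

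$$\sin a\cosh b=\pm ca,\qquad \cos a\sinh b=\pm cb.\tag{7}$$

Let $0\le a\le\pi$ and $b\ne0$. The values $a=0,\pi$ are impossible. For the remaining values the sign is $+$, so $\cos a>0$ and $(\tan a)/a=(\tanh b)/b<1$, which is also impossible. Thus the only nonzero root with $0\le a\le\pi$ is the simple real root of $\operatorname{sinc}x=c$.

Taking $c=\kappa^{-1}\operatorname{sinc}\omega$ proves (a). For $c=\operatorname{sinc}\omega$ this root corresponds to the excluded value $\lambda=1$. Hence $a=p\omega>\pi$ in (b).

Now let $\omega<\omega_*$, so that $\omega<\pi-\gamma$. If $b=0$, then

$$|\sin a|=a\operatorname{sinc}\omega>\pi\operatorname{sinc}(\pi-\gamma)>\sin\gamma .$$

If $b\ne0$ and $|\sin a|\le\sin\gamma<1/\sqrt2$, then (7) gives $(\sinh b)/b<\sqrt2$, so $|b|<2$. It follows that $|\tan a|=a(\tanh b)/b>\frac\pi2\tanh2>1$, a contradiction.

If (c) failed, the coefficient $F$ of the highest power of the logarithm would satisfy

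$$P_\lambda F:=\big(\partial_\theta^2+(\lambda+1)^2\big)\big(\partial_\theta^2+(\lambda-1)^2\big)F=0,$$

with $F=F'=F''=0$ at $-\alpha$. Then $F'$ is a nonzero multiple of $\sin(\lambda(\theta+\alpha))\sin(\theta+\alpha)$. The condition $F'(\alpha)=0$ gives $\sin\lambda\omega=0$, contrary to (A). Q.E.D.

## 4. A Conservation Law and Unique Continuation

Let $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. For a smooth solution of (1), put

$$w=\bar\partial\xi,\qquad m=\partial w=\tfrac14\Delta\xi,\qquad H=\operatorname{tr}\sigma-\frac E4|\nabla\xi|^2+\frac{iE}2\operatorname{curl}u .$$

By (4), $H=(1+\nu)(\sigma_{nn}+i\sigma_{n\tau})$ on the boundary. So, wherever $\sigma\ge0$,

$$|\operatorname{Im}H|\le\sqrt\nu\,\operatorname{Re}H\qquad\text{on }\partial\Omega\setminus V.\tag{8}$$

The next identity is of Rellich–Pohozaev type. It was suggested by Miranda's function $|\nabla\xi|^2-\xi\Delta\xi$ for the biharmonic equation [14].

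**Lemma 4.** *We have $\bar\partial H=-2Ewm$. If $X$ is holomorphic and $Y=2X\,\partial\xi-X'\xi$, then*

$$\bar\partial\big(E^{-1}X''H+2Y\partial m\big)+\partial\big(2X'wm-2Xm^2\big)=\tfrac18\,Y\Delta^2\xi.\tag{9}$$

*Proof.* Let $U=u_1+iu_2$ and

$$D=\sigma_{11}-\sigma_{22}+2i\sigma_{12}=\frac{2E}{1+\nu}(\bar\partial U+w^2).$$

The equation $\operatorname{div}\sigma=0$ is $\bar\partial\operatorname{tr}\sigma+\partial D=0$. Substitute

$$2\partial U=\frac{1-\nu}E\operatorname{tr}\sigma-2|w|^2+i\operatorname{curl}u .$$

This yields $\bar\partial H=-E\,\partial(w^2)=-2Ewm$.

Since $\bar\partial Y=2Xm-X'w$, the first term of (9) equals

$$-2X''wm+(4Xm-2X'w)\partial m+\tfrac18Y\Delta^2\xi .$$

The second equals $2X''wm+(2X'w-4Xm)\partial m$. Q.E.D.

We also need to exclude deflections that vanish to infinite order at a vertex. For smooth clamped edges, unique continuation for the linear plate equation is due to Alessandrini, Rosset, and Vessella [2]. At a vertex we combine a resolvent argument in the manner of Agmon and Nirenberg [1] with the weighted $\bar\partial$ inequality of Carleman and Hörmander [9].

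**Lemma 5.** *Suppose that $\xi$ and $\sigma$ are $O_*(r^\infty)$ in $W_R$, that $\xi$ is clamped on the sides, and that $K\Delta^2\xi=h\sigma:D^2\xi$. Then $D^2\xi=0$ on a nonempty open set.*

*Proof.* All norms below are $L^2$ norms.

*Step 1.* We claim that there are $c,M$ such that, for $\ell=j\pi/\omega$ with $j=1,2,\dots$,

$$\|r^{-\ell}D^2v\|\le c\,\ell^M\|r^{2-\ell}\Delta^2v\|\tag{10}$$

for all clamped $v=O_*(r^\infty)$ with bounded support in the closed sector. By the Mellin transform, it suffices to prove

$$\|F''\|+|\lambda|\|F'\|+|\lambda|^2\|F\|\le c\,\ell^M\|P_\lambda F\|,\qquad \operatorname{Re}\lambda=\ell,\tag{11}$$

for $F$ with $F=F'=0$ at $\pm\alpha$. We may assume $\operatorname{Im}\lambda\ge0$. For $\operatorname{Im}\lambda\ge10\ell$, (11) follows from

$$\operatorname{Re}\int\bar FP_\lambda F=\|F''\|^2-2\operatorname{Re}(\lambda^2+1)\|F'\|^2+\operatorname{Re}\big[(\lambda^2-1)^2\big]\|F\|^2,$$

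since the last two coefficients are at least $|\lambda|^2$ and $\frac12|\lambda|^4$.

For $\operatorname{Im}\lambda\le10\ell$, obtain a particular solution by applying to $P_\lambda F$, in succession, the integral operators on $(-\alpha,\alpha)$ with kernels $e^{i(\lambda\pm1)|\theta-\theta'|}/(2i(\lambda\pm1))$. Its $C^2$ norm is at most a polynomial in $\ell$ times $\|P_\lambda F\|$. Correct its boundary values with the homogeneous solutions

$$e^{i\lambda\alpha}\cos(\lambda\pm1)\theta,\qquad e^{i\lambda\alpha}\sin(\lambda\pm1)\theta,$$

which are bounded by one. The determinants of the even and odd systems are, up to sign, $e^{i\lambda\omega}(\sin\lambda\omega\pm\lambda\sin\omega)$. With $\lambda\omega=j\pi+ib$ and $c_0=\operatorname{sinc}\omega$, their squared moduli are at least

$$e^{-2b}\big(c_0^2\pi^2+(1-c_0)^2\sinh^2b\big).$$

This is bounded away from zero for $b\ge0$. Cramer's rule gives (11).

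*Step 2.* Fix $N$ and put $\rho=\ell^{-1/N}$. Apply (10) to $v=\chi(r/\rho)\xi$, where $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. We get

$$\|r^{-\ell}D^2\xi\|_{W_\rho}\le c\rho^{-MN}\Big(\sup_{W_\rho}|\sigma|\,\|r^{-\ell}D^2\xi\|_{W_\rho}+\rho^{-\ell}\sup|\Delta^2v|\Big).$$

Both suprema decay faster than every power of $\rho$. For large $\ell$ the left side is therefore at most $\rho^{-\ell}$, and so

$$\|D^2\xi\|_{W_{\rho/e}}\le e^{-\ell}=\exp(-\rho^{-N}).$$

Consecutive values of $\rho$ have ratio tending to one, and $N$ is arbitrary. By Poincaré's inequality and interpolation with the bounds on higher derivatives, $\xi$ and all its derivatives are $O(\exp(-r^{-N}))$ for every $N$.

*Step 3.* Choose $N>\pi/\alpha$ and let $\varphi=\operatorname{Re}z^{-N}+|z|^2$, so that $\partial\bar\partial\varphi=1$. For $g\in C_c^\infty(W_R)$ and $t>0$, integration by parts gives

$$\|(\bar\partial-t\bar\partial\varphi)g\|^2=\|(\partial+t\partial\varphi)g\|^2+2t\|g\|^2 .$$

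Hence $\|e^{t\varphi}\bar\partial v\|^2\ge2t\|e^{t\varphi}v\|^2$ for $v\in C_c^\infty(W_R)$, and the same holds for $\partial$. As $\Delta^2=16\,\partial^2\bar\partial^2$, two applications yield

$$t\|e^{t\varphi}D^2v\|\le\|e^{t\varphi}\Delta^2v\|.\tag{12}$$

Let $\chi_1(r)\chi_2(\theta)$ equal one for $r\le R/2$, $|\theta|\le\pi/(2N)$, and be supported in $r<R$, $|\theta|<\pi/N$. By Step 2, (12) extends to $v=\chi_1\chi_2\xi$. On the support of the derivatives of the cutoff, $\varphi$ is bounded above by some $\varphi_0$. For large $t$ we absorb the term containing $\sigma$ and obtain $\|e^{t\varphi}D^2v\|\le ce^{t\varphi_0}$.

Letting $t\to\infty$ shows that $D^2v=0$ where $\varphi>\varphi_0$. This open set contains an initial segment of the bisector. Q.E.D.

## 5. Sharp Corners and the Loss of Tension

**Theorem 1.** *Let $(u,\xi)$ solve Problem 1. Suppose that $f=0$ and $\sigma\ge0$ near a vertex with angle $\omega<\omega_*$. Then $u$ and $\xi$ vanish near this vertex.*

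*Proof.* Fix a small $R$.

*Step 1: expansion of the deflection.* The functions $\xi(\rho x)$ and $\rho u(\rho x)$ solve (1) and (3) on the annular sector $\frac14<r<4$. By Poincaré's inequality, their norms there in $H^2$ and $H^1$, respectively, are $O(\rho)$. Local elliptic estimates up to the sides bound them successively in $W^{1,q}$ (for $u$), $W^{3,q}$ (for $\xi$), $W^{2,q}$ (for $u$), and so on, for every finite $q$. All these bounds are $O(\rho)$. Thus

$$\xi=O_*(r),\qquad u=O_*(1),\qquad \sigma=O_*(r^{-1}).$$

If $\xi=O_*(r^a)$, then (3) gives $\Delta^2\xi=O_*(r^{a-3})$, so (B) applies with $b=a+1$. If no mode appears, we repeat with $a+\frac12$ in place of $a$. There are two outcomes. Either $\xi=O_*(r^\infty)$, and we put $p=\infty$; or

$$\xi=\xi_0+O_*(r^{1+p+\epsilon})\quad\text{for some }\epsilon>0,\tag{13}$$

where $\xi_0\ne0$ is a sum of plate modes whose exponents have real part $1+p$. By Lemma 3(b), $p>1$.

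*Step 2: absence of Lamé modes.* We claim that

$$\sigma,\ H=O_*(r^b)\qquad\text{for every }b<2p.\tag{14}$$

For $0<b<2p$, (1) gives $\operatorname{div}Ce(u)=O_*(r^{b-1})$. By (B), it suffices to show that $u$ contains no mode with $\operatorname{Re}\Lambda<1+b$. Suppose it does. Let $1+q$ be the least real part that occurs, and let $u_0$ be the sum of the corresponding modes. By Lemma 3(a) and (6),

$$q\omega\ge\delta\omega>2\gamma.\tag{15}$$

The function $H_0=\frac E{1-\nu}\operatorname{div}u_0+\frac{iE}2\operatorname{curl}u_0$ is holomorphic, by Lemma 4 with zero deflection. It is not zero, since otherwise $u_0$ would be an antiholomorphic function vanishing on the sides. Its values on the bisector show that $H_0=\sum z^{\Lambda-1}Q_\Lambda(-\log z)$ with polynomials $Q_\Lambda$. Let $J$ be their largest degree and $c_\Lambda$ their coefficients of degree $J$. As $r\to0$,

$$r^{-q}|\log r|^{-J}H=\Theta(\log r,\theta)+o(1),\qquad \Theta(t,\theta)=\sum c_\Lambda e^{it\operatorname{Im}\Lambda}e^{i(\Lambda-1)\theta}.$$

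We have $\operatorname{tr}\sigma\ge0$, the boundary inequality (8), and $|\nabla\xi|^2=o(r^q)$. Since $\Theta$ is almost periodic in $t$, it follows that $\operatorname{Re}\Theta\ge0$ everywhere and $|\operatorname{Im}\Theta|\le\sqrt\nu\operatorname{Re}\Theta$ for $\theta=\pm\alpha$. As $\Theta(\cdot,\alpha)\not\equiv0$, its real part has positive mean value.

The mean of $\Theta$ in $t$ is therefore $ce^{iq\theta}$ with $c\neq0$. It lies in the closed right half-plane for $|\theta|\le\alpha$, and its argument lies in $[-\gamma,\gamma]$ at both ends. Hence $q\omega\le2\gamma$, contrary to (15). This proves (14).

*Step 3: $p$ is infinite.* Suppose $p<\infty$. Integrate (9) over $W_R$ with $X=z^{1-s}$, where $1<s<2p$. By (13) and (14), the quantities differentiated in (9) are $O(r^{b-1-s})$ for every $b<2p$. So the vertex contributes nothing.

On the sides, $w=Y=0$ and the complex normal is $n=\pm ie^{\pm i\alpha}$. The formula $\int(\bar\partial P+\partial Q)=\frac12\oint(Pn+Q\bar n)\,|dz|$ gives

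$$\sum_\pm\pm ie^{\mp is\alpha}\int_0^RZ_\pm\,r^{-1-s}\,dr=\frac14\int_{W_R}Y\Delta^2\xi+O(1),\tag{16}$$

where

$$Z_\pm=\Big(\frac{s(s-1)}EH+2r^2m^2\Big)\Big|_{\theta=\pm\alpha}.$$

The term $O(1)$ comes from the arc $r=R$ and stays bounded as $s\uparrow2p$. So does the integral on the right, because (3) gives $Y\Delta^2\xi=O(r^{b-1-s})$ for every $b<2p$.

The bending term in $Z_\pm$ has the same sign as the tension. By (8),

$$|\operatorname{Im}Z_\pm|\le\sqrt\nu\operatorname{Re}Z_\pm,\qquad \operatorname{Re}Z_\pm\ge2r^2m^2 .$$

Moreover,

$$\operatorname{Re}\big(\pm ie^{\mp is\alpha}Z_\pm\big)=\sin s\alpha\,\operatorname{Re}Z_\pm\mp\cos s\alpha\,\operatorname{Im}Z_\pm.\tag{17}$$

As $s\uparrow2p$ we have $s\alpha\to p\omega$, and Lemma 3(b) says that $|\sin p\omega|>\sqrt\nu\,|\cos p\omega|$. For $s$ near $2p$, both expressions (17) therefore have the sign of $\sin p\omega$ and modulus at least $cr^2m^2$, with $c>0$ independent of $s$. By (16) and Fatou's lemma,

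$$\int_0^R(r^{1-p}\Delta\xi)^2\,\frac{dr}r<\infty\qquad\text{on }\theta=-\alpha.$$

By (13), the same holds for $\xi_0$. On this side $r^{1-p}\Delta\xi_0$ is a finite sum of terms $c\,t^je^{i\beta t}$, with $t=\log r$ and $\beta$ real. Such a sum is square integrable on a half-line only if all its coefficients vanish. This contradicts Lemma 3(c).

*Step 4: conclusion.* Now $\xi$ and $\sigma$ are $O_*(r^\infty)$. Lemma 5, analyticity, and the boundary conditions give $\xi=0$ in $W_R$. Then $\operatorname{tr}\sigma=\operatorname{Re}H$ is harmonic and nonnegative. Unless it is zero, Harnack's inequality bounds it below by a power of $r$ on the bisector. Hence $\operatorname{tr}\sigma=0$. Since $\sigma\ge0$, we get $\sigma=0$, and then $u=0$. Q.E.D.

**Theorem 2.** *Suppose that $\Omega$ has an angle smaller than $\omega_*(\nu)$ and that $f$ vanishes near $\partial\Omega$. Then every taut solution of Problem 1 is trivial: $u=0$ and $\xi=0$. In particular, if $\max\psi>0$, no solution is taut.*

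*Proof.* By Theorem 1, $\sigma$ vanishes near a vertex. It is analytic in a thin collar of $\partial\Omega$, and the collar is connected. So $\sigma$ has compact support. Since $\operatorname{div}\sigma=0$ and $u\in[H_0^1]^2$,

$$0=\int_\Omega\sigma:\nabla x=\int_\Omega\operatorname{tr}\sigma=\frac E{2(1-\nu)}\int_\Omega|\nabla\xi|^2 .$$

Thus $\xi=0$, and (1) gives $u=0$. Q.E.D.

Theorem 2 applies to every triangle when $\nu<\frac13$, and to every convex quadrilateral when $\nu<\nu_4$. It includes the pure obstacle problem $f=0$, for all thicknesses and all indentation depths. The conservation law also covers the uniformly loaded rectangle.

**Theorem 3.** *Let $\nu<\nu_4$, and suppose that $f$ is a nonzero constant near a vertex with angle $\pi/2$. Then, for every solution of Problem 1, $\sigma$ has a negative eigenvalue at points arbitrarily close to this vertex.*

*Proof.* Suppose $\sigma\ge0$ near the vertex. The function $\xi_1=\frac f{32K}r^4\cos^22\theta$ is clamped on the sides and satisfies $K\Delta^2\xi_1=f$. No plate exponent has $\operatorname{Re}\lambda=3$. Indeed, $\sin(\lambda\pi/2)$ is real on this line, so a root would be real, and $\lambda=3$ is not a root.

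The initial bounds of Step 1 above persist, since the rescaled load is $\rho^4f$. Apply the iteration of that step to $\xi-\xi_1$. Either (13) holds with $p<3$, or $\xi=\xi_1+O_*(r^{4+\epsilon})$ for some $\epsilon>0$, in which case we put $p=3$. Step 2 and identity (16) are unchanged.

If $p<3$, the new term $\frac f{4K}\int Y$ in (16) stays bounded as $s\uparrow2p$. Step 3 then gives a contradiction.

If $p=3$, integration by parts shows that the right side of (16) equals

$$\frac{3(s-1)f}{4K}\int_{W_R}z^{-s}\xi_1+O(1).$$

Its real part tends to $+\infty$ as $s\uparrow6$, because $\int_{-\pi/4}^{\pi/4}\cos6\theta\cos^22\theta\,d\theta=\frac2{15}$. But $s\alpha\to3\pi/2$, so by (17) the real part of the left side is eventually nonpositive. Q.E.D.

## 6. Blunt Corners and Taut Solutions

In this section every angle of $\Omega$ exceeds $\omega_*$. For a symmetric tensor field $A\in L^2(\Omega)$, let $S[A]=C(e(u)+A)$, where $u\in[H_0^1]^2$ is determined by $\operatorname{div}S[A]=0$. The operator $S$ is linear, and

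$$S[e(v)]=0\ \text{ for }v\in[H_0^1]^2,\qquad S[C^{-1}T]=T\ \text{ if }\operatorname{div}T=0.\tag{18}$$

The stress of a deflection $\xi$ is $S[\frac12\nabla\xi\otimes\nabla\xi]$.

Let $\varpi(x)=\prod_{y\in V}|x-y|^{\delta(\omega_y)}$, where $\omega_y$ is the angle at $y$, and put $\|T\|_\varpi=\sup|T|/\varpi$. We say that a family $B$ of symmetric fields is *negligible* if both of the following hold:

- $B\to0$ in $C^{1/2}$ on compact subsets of $\bar\Omega\setminus V$.
- In a fixed neighborhood of each vertex, $B=O_*(r^{\delta+\eta})$ with a fixed $\eta>0$ and with each constant tending to zero.

For example, fields that vanish on a fixed neighborhood of $V$, tend to zero uniformly, and are bounded in $C^1$ are negligible.

**Lemma 6.** *If $B$ is negligible, then $\|S[B]\|_\varpi\to0$.*

*Proof.* The corresponding displacements tend to zero in $H^1$. Schauder estimates for equations in divergence form give convergence in $C^1$ away from $V$. Near a vertex, local estimates on dyadic annuli give $u=O_*(1)$ with constants tending to zero. Now apply (B) with $a=0$ and $b=1+\delta+\eta$, and use Lemma 3(a). Q.E.D.

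**Lemma 7.** *There is a positive semidefinite field $A\in C_c^\infty(\Omega)$ such that $S[A]\ge c\varpi I$ for some $c>0$.*

*Proof.* *Step 1: a family of corner fields.* Fix a vertex. For $0\le s\le\delta$, put

$$\kappa_s=\frac{\operatorname{sinc}\omega}{\operatorname{sinc}((1+s)\omega)},\qquad B_s=\kappa_se^{i(1+s)\omega}-(1+s)e^{i\omega}.$$

The number $\kappa_s$ increases from $1$ to $\kappa$ with positive derivative. The number $B_s$ is real, and

$$B_s=(1+s)\sin\omega\,\big(\cot((1+s)\omega)-\cot\omega\big)\le0 .$$

Following the Kolosov–Muskhelishvili formulas [16], define

$$\Phi_s=\operatorname{Re}\Big(\bar zz^{1+s}+\frac{B_s}{2+s}z^{2+s}\Big),\qquad U_s=\frac{1+\nu}E\big(\kappa_sz^{1+s}-(1+s)z\bar z^s-B_s\bar z^{1+s}\big),$$

and $T_s=\operatorname{cof}D^2\Phi_s$. We regard $U_s$ as a vector field. It vanishes on both sides. Also $\Phi_0=r^2$ and $U_0=0$. Differentiation gives

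$$C^{-1}T_s-e(U_s)=\frac{(1+\nu)(1+s)}E(\kappa-\kappa_s)\,r^s\cos s\theta\;I,\tag{19}$$

$$\operatorname{tr}T_s=4(1+s)r^s\cos s\theta,$$

$$\det T_s=(1+s)^2r^{2s}\big(4\cos^2s\theta-s^2-B_s^2-2sB_s\cos2\theta\big).$$

On the sides,

$$(T_s)_{nn}+i(T_s)_{n\tau}=(1+s)(1+\kappa_s)z^s,\qquad (T_s)_{\tau\tau}=\frac{3-\kappa_s}{1+\kappa_s}(T_s)_{nn}.$$

By (6), $s\alpha<\gamma$. So on the sides $|(T_s)_{n\tau}|<\sqrt\nu\,(T_s)_{nn}$ and $(T_s)_{\tau\tau}\ge\nu(T_s)_{nn}$, and $T_s$ is positive definite there. For fixed $r$ the determinant is nonincreasing in $|\theta|$, and the trace is positive. Hence $T_s$ is positive definite for all $|\theta|\le\alpha$.

*Step 2: slow variation of the exponent.* Choose a smooth $g:\mathbb R\to(0,\delta]$ with $g(t)=e^t$ for very negative $t$ and $g(t)=\delta$ for $t\ge-1$. For small $\eta>0$, put

$$s(r)=\delta-g(\eta\log r),\qquad b(r)=\exp\Big(-\int_r^1s(\rho)\frac{d\rho}\rho\Big),$$

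$$\Phi=b(r)r^2\,\Phi_{s(r)}(e^{i\theta}),\qquad U=b(r)r\,U_{s(r)}(e^{i\theta}),\qquad T=\operatorname{cof}D^2\Phi .$$

For $r\ge e^{-1/\eta}$ we have $T=2I$ and $U=0$. We do this at every vertex and extend by these values to $\Omega$. Then $\operatorname{div}T=0$ and $U\in[H_0^1]^2$.

We have $rb'=sb$ and $|(r\partial_r)^js|\le c_j\eta(\delta-s)$ for $j\ge1$. Therefore

$$T=b\big[T_s(e^{i\theta})+O(\eta(\delta-s))\big],\qquad e(U)=b\big[e(U_s)(e^{i\theta})+O(\eta(\delta-s))\big].$$

Since $\kappa-\kappa_s\ge c(\delta-s)$, (19) shows that $A_0=C^{-1}T-e(U)$ is positive definite on $\bar\Omega\setminus V$ when $\eta$ is small.

Fix a sufficiently small $\eta$. Near the vertex, $\delta-s=r^\eta$ and $b$ is a constant multiple of $r^\delta\exp(-r^\eta/\eta)$. Thus $A_0=O_*(r^{\delta+\eta})$. By (18) and Step 1, $S[A_0]=T$ and

$$T\ge c\varpi I\ \text{ in }\Omega,\qquad \sqrt\nu\,T_{nn}-|T_{n\tau}|\ge c\varpi\ \text{ on }\partial\Omega\setminus V.\tag{20}$$

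*Step 3: removal near the vertices.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one near $0$, and zero on $[1,\infty)$. At each vertex, $\chi(r/\rho)A_0=O_*(r^{\delta+\eta/2})$ with constants $O(\rho^{\eta/2})$. These fields are negligible as $\rho\to0$. Subtracting them for small $\rho$, we obtain a smooth $A_1\ge0$ that vanishes near $V$. By Lemma 6, $T^1=S[A_1]$ still satisfies (20), with a smaller $c$.

*Step 4: removal near the edge.* Let $d$ be the distance to $\partial\Omega$. Away from $V$, extend $n=-\nabla d$ and $\tau$ to a thin collar, and put $a=E(A_1)_{\tau\tau}$. The $\tau\tau$ component of $A_1-aC^{-1}(\tau\otimes\tau)$ is zero. So in a thinner collar this tensor equals $y\odot\nabla d$, for some smooth vector field $y$ on $\bar\Omega$ vanishing near $V$.

Let $\beta''=\chi$ with $\beta=0$ on $[1,\infty)$. Put

$$\Psi=\epsilon^2\beta(d/\epsilon)\,a,\qquad v=\epsilon\big(\beta'(d/\epsilon)-\beta'(0)\big)y\in[H_0^1]^2 .$$

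Then

$$\operatorname{cof}D^2\Psi=\chi(d/\epsilon)\,a\,\tau\otimes\tau+R_1,\qquad \chi(d/\epsilon)A_1=C^{-1}\operatorname{cof}D^2\Psi+e(v)+R_2 .$$

The remainders are $O(\epsilon)$, have gradients $O(1)$, and vanish on a fixed neighborhood of $V$. Set $A=(1-\chi(d/\epsilon))A_1$. By (18) and Lemma 6,

$$\big\|S[A]-\big(T^1-\chi(d/\epsilon)\,a\,\tau\otimes\tau\big)\big\|_\varpi\to0\qquad\text{as }\epsilon\to0.\tag{21}$$

On the boundary $(C^{-1}T^1)_{\tau\tau}=(A_1)_{\tau\tau}$, so $a=T^1_{\tau\tau}-\nu T^1_{nn}$. In the frame $(n,\tau)$,

$$T^1-a\,\tau\otimes\tau=\begin{pmatrix}T^1_{nn}&T^1_{n\tau}\\ T^1_{n\tau}&\nu T^1_{nn}\end{pmatrix},$$

which is positive definite by (20). By continuity and compactness, this tensor and $T^1$ are uniformly positive definite on the part of a thin collar where $a\ne0$. The same holds for their convex combinations. So (21) gives $S[A]\ge c\varpi I$ for small $\epsilon$. Q.E.D.

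**Theorem 4.** *Suppose that every angle of $\Omega$ exceeds $\omega_*(\nu)$. Let $\psi$ be any obstacle, and let $g\in C(\bar\Omega)$ satisfy $g\ge\psi$ and $g|_{\partial\Omega}=0$. For every $\epsilon>0$ there is a load $f\in C_c^\infty(\Omega)$ for which Problem 1 has a solution with*

$$\max|\xi-g|<\epsilon,\qquad \sigma\text{ positive definite on }\bar\Omega\setminus V .$$

*Its gap function satisfies $G(\zeta)>0$ for every $\zeta\ne0$.*

*Proof.* Add a small positive multiple of $d$ to $g$ and approximate uniformly. This reduces the proof to the case where $g\in C_c^\infty(\Omega)$ and $g>\psi$ on $\bar\Omega$.

Take $A$ from Lemma 7, and let $\chi_0\in C_c^\infty(\Omega)$ equal one on the supports of $A$ and $g$. By Lemma 6, the field $\tilde A=\chi_0^2(A+\eta I)$ satisfies $S[\tilde A]\ge c\varpi I$ for small $\eta>0$. For large $M$, the field $M\tilde A-\frac12\nabla g\otimes\nabla g$ is $\chi_0^2$ times a smooth positive definite field on $\bar\Omega$. Such a positive definite field is a finite sum of terms $b_j^2\,n_j\otimes n_j$, with smooth $b_j$ and constant unit vectors $n_j$ [12, Lemma 2.4]. Hence

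$$M\tilde A=\tfrac12\nabla g\otimes\nabla g+\sum_{j=1}^Ja_j^2\,n_j\otimes n_j,\qquad a_j\in C_c^\infty(\Omega).$$

We now use the corrugation of [12]. Start from $\xi_0=g$. With $t_j=N_j\,x\cdot n_j$, put

$$\xi_j=\xi_{j-1}+\frac{2a_j}{N_j}\sin t_j,\qquad v_j=\frac{2a_j}{N_j}\sin t_j\,\nabla\xi_{j-1}+\frac{a_j^2}{2N_j}\sin2t_j\;n_j .$$

Then

$$\tfrac12\nabla\xi_j\otimes\nabla\xi_j=\tfrac12\nabla\xi_{j-1}\otimes\nabla\xi_{j-1}+a_j^2\,n_j\otimes n_j+e(v_j)+R_j .$$

With $\xi_{j-1}$ fixed, $R_j$ is $O(1/N_j)$, has gradient $O(1)$, and is supported in $\operatorname{supp}a_j$. So it is negligible as $N_j\to\infty$.

Choose $N_1,\dots,N_J$ successively large. Then $\xi=\xi_J\in C_c^\infty(\Omega)$ lies above $\psi$ and is as close to $g$ as we wish. By (18) and Lemma 6, its stress satisfies

$$\sigma=MS[\tilde A]+\sum_jS[R_j]\ge c\varpi I .$$

Finally put $f=K\Delta^2\xi-h\sigma:D^2\xi$. This belongs to $C_c^\infty(\Omega)$, and (2) holds. Q.E.D.

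Theorems 2 and 4 answer Problem 2 unless the smallest angle equals $\omega_*$. The equilateral triangle and the square show that the bounds $\frac13$ and $\nu_4$ stated after Theorem 2 cannot be raised.

*Remark.* The solution just constructed does not touch the obstacle. If $\max\psi>0$, replace $(u,\xi)$ by $(t^2u,t\xi)$, with the least $t>0$ for which $t\xi\ge\psi$, and recompute $f$. This gives a taut solution with nonempty contact set. The construction depends on the freedom to choose $f$. We do not know whether every plate in Theorem 4 can be pulled taut by an obstacle alone.

## 7. The Dual Problem and the Duality Gap

We write the generalized dual problem of [18] with its sign condition (76) imposed as a constraint. Let $\zeta\in H^2(\Omega)$, and let $T,N\in L^2(\Omega)$ be symmetric tensor fields. Put

$$\mu=-\operatorname{div}\operatorname{div}N-h\operatorname{div}(T\nabla\zeta)-f\in H^{-2}(\Omega),$$

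$$W^*(T,N)=\int_\Omega\frac h2C^{-1}T:T+\frac6{h^3}C^{-1}N:N,$$

$$\Pi^*(\zeta,T,N)=W^*(T,N)+\frac h2\int_\Omega T\nabla\zeta\cdot\nabla\zeta-\inf_{v\in\mathscr K}\langle\mu,v\rangle .$$

**Problem 3.** Find $\sup(-\Pi^*)$ subject to $\operatorname{div}T=0$ and $T\ge0$.

**Theorem 5.** *Let $\max\psi>0$.*

(a) *If some angle of $\Omega$ is smaller than $\omega_*(\nu)$, then $\min\Pi>\sup(-\Pi^*)$ for every load vanishing near $\partial\Omega$.*

(b) *If every angle exceeds $\omega_*(\nu)$, then $\min\Pi=\max(-\Pi^*)$ for the loads of Theorem 4.*

*Proof.* Let $u\in[H_0^1]^2$ and $\xi\in\mathscr K$. Define $\sigma$ by the first formula in (1), and put $M=-\frac{h^3}{12}CD^2\xi$. Expanding the squares and using $\operatorname{div}T=0$, as in [8, 18], we find

$$\begin{aligned}\Pi(u,\xi)+\Pi^*(\zeta,T,N)={}&W^*(T-\sigma,N-M)+\frac h2\int_\Omega T\nabla(\xi-\zeta)\cdot\nabla(\xi-\zeta)\\&+\Big(\langle\mu,\xi\rangle-\inf_{v\in\mathscr K}\langle\mu,v\rangle\Big).\end{aligned}\tag{22}$$

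All three terms on the right are nonnegative.

In case (a), let $(u,\xi)$ minimize $\Pi$. By Theorem 2 and Lemma 1, the negative part $\sigma^-$ of its stress is not zero. For every $T\ge0$, the first term in (22) is at least $c\|\sigma^-\|_{L^2}^2$, where $c>0$ depends only on $h$, $E$, and $\nu$. This proves (a).

In case (b), let $(u,\xi)$ be the taut solution of Theorem 4. The triple $(\zeta,T,N)=(\xi,\sigma,M)$ is admissible. The first two terms in (22) vanish, and the third vanishes by (2). So both extrema are attained and are equal. Q.E.D.

Thus, for a triangular plate with $\nu<\frac13$ and $f=0$, every obstacle that lifts the plate leaves the dual value strictly below the minimum energy.
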